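# The Price of a Location in Alternating Real-Time Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the formulas of an alternating real-time automaton (ARTA) must become when its number of locations is reduced. We first show that saving one location out of $n$ can raise the size from polynomial to $2^{\Omega(n)}$, and to $2^{\Omega(\sqrt n)}$ even for a deterministic automaton. We then identify a threshold for spare locations. For some languages that need exactly $k$ locations, polynomial size is impossible with $k+\frac12\log k-O(\log\log k)$ locations and possible with $k+\frac12\log k+O(\log\log k)$. These bounds are unconditional, whereas a superpolynomial lower bound above the threshold would imply $\mathrm{PSPACE}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. As an application, we show that the $2^n$ bound on the equivalence queries of the learner $\mathrm{AL}^*_{\mathrm{RTA}}$ is tight up to a factor $O(n^{3/2})$.

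## 1 Introduction

*Alternating real-time automata (ARTAs)*, introduced by Kinoshita and Waga [14], read letters with delays and move to positive Boolean combinations of locations. They recognize the same languages as deterministic and nondeterministic real-time automata (DRTAs and NRTAs), sometimes with far fewer locations.

This succinctness motivates learning them. The algorithm $\mathrm{AL}^*_{\mathrm{RTA}}$ [14], a timed extension of $\mathrm{AL}^*$ [4], solves an integer program to keep the number of locations low. It returns fewer locations than the NRTA learner of [3] on all 190 benchmarks in [14]. On 182 of them, the difference is exactly one.

However, the description of an ARTA also contains its formulas, and the location count ignores them. We therefore ask: *what can one location cost, and how many spare locations are needed to avoid that cost?* For nondeterministic finite automata, one extra state can save many transitions [12], but the effect is at most polynomial. To our knowledge, the question has not been studied for alternating automata, timed or untimed.

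**Contributions.** Table 1 lists our bounds. Each lower bound holds for a language that has a polynomial-size ARTA. It applies to *every* ARTA with the stated number of locations, whether or not a learner could produce it.

*Table 1. Size of ARTAs for languages whose minimum number of locations is $k$.*

| Languages | Locations allowed | Size | Result |
|---|---|---|---|
| a family with DRTAs of $k+1$ locations | $k$ | $2^{\Omega(\sqrt k)}$ | Theorem 8 |
| a family with small ARTAs of $k+1$ locations | $k$ | $2^{\Omega(k)}$ | Theorem 11 |
| a family for each $\varepsilon>0$ | $k+(\frac12-\varepsilon)\log k$ | $2^{k^{\Omega(1)}}$ | Corollary 13 |
| a family $(\mathfrak L_k)$ | $k+\frac12\log k-7\log\log k$ | $k^{\Omega(\log k)}$ | Theorem 15 |
| the same family $(\mathfrak L_k)$ | $k+\frac12\log k+\log\log k+O(1)$ | $k^{O(1)}$ | Theorem 15 |

We first construct languages whose $k$-location ARTA is unique and contains a function that is hard for monotone formulas. With spare locations, uniqueness fails and an automaton may re-encode its information. Our main technical result shows that, below the threshold, every encoding must still store large parts of this information bit by bit, which exposes the hard function again.

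In summary, we make three contributions.

- We show that one location can cost exponential size.
- We locate a threshold at $\frac12\log k$ spare locations, and show that above it the question depends on the circuit complexity of PSPACE.
- We show that $\mathrm{AL}^*_{\mathrm{RTA}}$ can need $\Omega(2^n/n^{3/2})$ equivalence queries, against the upper bound $2^n+O(n^2)$ that [14] gives for the same targets.

Our witnesses have one action and use the delay to select an operation. The results therefore also hold for alternating finite automata over alphabets of polynomial size.

**Organization.** Section 2 recalls ARTAs and monotone formulas. Section 3 treats a single location, and Section 4 establishes the threshold. Section 5 applies the results to learning, Section 6 discusses related work, and Section 7 concludes. Appendix A contains the proofs omitted from the main text.

## 2 Preliminaries

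Logarithms are binary, and $[n]=\{1,\dots,n\}$. We identify a Boolean vector $x$ with the set of its 1-positions, so $|x|$ is its weight. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors. A *positive formula* is built from variables and the constants $0,1$ by $\land$ and $\lor$. The size of a formula is its number of leaves.

### 2.1 Alternating real-time automata

A *timed word* over a finite alphabet $\Sigma$ is a finite sequence of *letters* $\sigma=(a,d)\in\Sigma\times\mathbb R_{\ge0}$. The empty word is $\lambda$.

**Definition 1 (ARTAs [14]).** An *ARTA* is a tuple $\mathcal A=(L,\Sigma,L_0,F,\Delta)$. Here $L$ is a finite set of locations, $L_0$ is a positive formula over $L$, and $F\subseteq L$. The finite set $\Delta$ consists of transitions $(\ell,a,I,\varphi)$, where the guard $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$ and the target $\varphi$ is a positive formula over $L$. Distinct transitions with the same $\ell$ and $a$ have disjoint guards.

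A letter $\sigma=(a,d)$ induces a monotone map $\delta_\sigma\colon\{0,1\}^L\to\{0,1\}^L$. Its coordinate $\ell$ is the target of the transition $(\ell,a,I,\varphi)$ with $d\in I$, or $0$ if there is none. We put
$$\mathrm{vec}_{\mathcal A}(\lambda)=F,\qquad \mathrm{vec}_{\mathcal A}(\sigma w)=\delta_\sigma(\mathrm{vec}_{\mathcal A}(w)).$$
The language $\mathcal L(\mathcal A)$ consists of the words $w$ with $L_0(\mathrm{vec}_{\mathcal A}(w))=1$. This is the semantics of [14], evaluated from right to left. We call the vectors $\mathrm{vec}_{\mathcal A}(w)$ *reachable*.

An ARTA is a DRTA if $L_0$ and all targets are single locations. Splitting guards turns an NRTA into an ARTA with the same locations whose formulas are disjunctions.

The *size* $|\mathcal A|$ is $|L|+|\Sigma|$ plus the sizes of $L_0$ and of all targets. The time constants in our witnesses are polynomially bounded, so charging for them would not affect our lower bounds. We write $\mathrm{loc}(\mathfrak L)$ for the least number of locations of an ARTA recognizing $\mathfrak L$.

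### 2.2 Monotone formulas

For a monotone Boolean function $f$, let $\mathrm{mon}(f)$ be the least size of a positive formula for $f$. The threshold function $\mathrm{Th}_p(x)$ is 1 if and only if $|x|\ge p$. The function $\mathrm{PM}_v$ has $v^2$ variables and tests whether a subgraph of $K_{v,v}$ has a perfect matching.

**Definition 2 (certificate formulas).** Let $f\colon\{0,1\}^m\to\{0,1\}$ be monotone and nonconstant. A *certificate formula with $s$ bits* for $f$ is a formula $V(t,z)$ that is positive in the variables $z_1,\dots,z_m$ and the literals of $t_1,\dots,t_s$, and satisfies $f(z)=\bigvee_{t\in\{0,1\}^s}V(t,z)$.

**Theorem 3 (known bounds).**

1. *Threshold functions have positive formulas of polynomial size* [23].
2. *$\mathrm{mon}(\mathrm{PM}_v)=2^{\Omega(v)}$* [21]*, while $\mathrm{PM}_v$ has formulas with negations of size $v^{O(\log v)}$* [9].
3. *For infinitely many $m$, some $f$ on $m$ variables has $\mathrm{mon}(f)=2^{\Omega(m)}$ and a certificate formula of size $O(m)$ with $O(m)$ bits* [20].

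The upper bound in item 2 is the nonuniform version of the randomized $\mathrm{NC}^2$ algorithm. The function in item 3 is satisfiability of a constraint system with constant arity and domain size. It has a variable $z_{C,\alpha}$ saying that constraint $C$ allows the tuple $\alpha$. Its certificate formula is $\bigwedge_C\bigvee_\alpha([t\text{ assigns }\alpha\text{ to }C]\land z_{C,\alpha})$.

We also use Berkowitz's identity [7]:
$$\neg x_i=\mathrm{Th}_p(x\setminus\{i\})\qquad\text{whenever }|x|=p. \tag{1}$$

## 3 The price of one location

Our witnesses have a single action $a$ and a finite list of *commands*, each a monotone map on vectors. The letter $(a,d)$ executes command number $\lfloor d\rfloor$, and all delays beyond the list execute the last command. We describe words in order of execution, that is, from right to left.

### 3.1 Full ARTAs

**Definition 4 (readable functions, full ARTAs).** Let $\mathcal M$ be an ARTA with locations $x_1,\dots,x_k$. A function is *readable* if it equals $L_0\circ\delta_\sigma$ for some letter $\sigma$. We call $\mathcal M$ *full* if all $2^k$ vectors are reachable and every $x_i$ is readable.

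A full ARTA can be decoded from any equivalent one.

**Lemma 5 (decoding).** *Let $\mathcal M$ be full with $k$ locations, and let $\mathcal A$ be an equivalent ARTA with $n$ locations.*

1. *There is a monotone $\pi\colon\{0,1\}^n\to\{0,1\}^k$ with $\pi(\mathrm{vec}_{\mathcal A}(w))=\mathrm{vec}_{\mathcal M}(w)$ for all $w$. Hence $n\ge k$.*
2. *For every function $g$ readable in $\mathcal M$, some positive formula of size at most $|\mathcal A|^2$ agrees with $g\circ\pi$ on the reachable vectors of $\mathcal A$.*
3. *If $n=k$, then $\pi$ permutes coordinates and all vectors of $\mathcal A$ are reachable. Up to this permutation, $\mathcal A$ and $\mathcal M$ have the same initial function and the same maps $\delta_\sigma$.*

### 3.2 A deterministic witness

A DRTA can only copy and erase coordinates. It can nevertheless maintain the value of a hard monotone function $f$, because the assignment $x_i:=f(x)$ never changes $f(x)$.

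**Definition 6 (the DRTA $\mathcal D_f$).** Let $f$ be monotone and nonconstant on $k$ variables. Let $\Gamma$ be a set of permutations of the variables that preserve $f$. Let $Z$ be a set of inputs from which every minimal 1-input and every maximal 0-input can be obtained by applying members of $\Gamma$.

The DRTA $\mathcal D_f$ has locations $x_1,\dots,x_k,y$, all accepting, and initial location $y$. Its commands are as follows.

- $\mathsf{load}(z)$ for $z\in Z$: the new vector $(x,y)$ is $(z,f(z))$ if $x_1=1$, and $\mathbf 0$ otherwise.
- $\mathsf{perm}(\gamma)$ for $\gamma\in\Gamma$: permute $x$ by $\gamma$.
- $\mathsf{fill}(i)$ for $i\in[k]$: set $x_i:=y$.
- $\mathsf{read}(i)$ for $i\in[k]$: set every coordinate to $x_i$.

Every new coordinate is an old coordinate or $0$, so $\mathcal D_f$ is deterministic.

*Example 7.* Let $f$ be the majority of three bits, let $\Gamma$ contain the transpositions, and let $Z=\{110,100\}$. Writing vectors as $x|y$, one execution is
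$$111|1\xrightarrow{\mathsf{load}(100)}100|0\xrightarrow{\mathsf{perm}(1\,2)}010|0\xrightarrow{\mathsf{fill}(2)}000|0.$$
The reachable vectors are the eight pairs $x|f(x)$. Thus alternation can remove $y$, by writing $(x_1\land x_2)\lor(x_1\land x_3)\lor(x_2\land x_3)$ in its place. By Lemma 5, there is no other way to save a location.

Taking $f=\mathrm{PM}_v$ makes this replacement expensive.

**Theorem 8 (one location of a DRTA).** *For every $v\ge2$, there is a DRTA with $n=v^2+1$ locations and size $n^{O(1)}$ whose language is recognized by an ARTA, but by no NRTA, with $n-1$ locations. Every ARTA for this language with fewer than $n$ locations has size $2^{\Omega(\sqrt n)}$.*

### 3.3 A witness with a counter

For functions with less symmetry, we enumerate certificates with a counter. Fix $f$, $m$, $V$ and $s$ as in Definition 2. Reading $t\in\{0,1\}^s$ as a binary number, put
$$\hat f(z,t)=\bigvee_{t'\le t}V(t',z).$$
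This function is monotone in the bits of both $z$ and $t$, and $\hat f(z,\mathbf 1)=f(z)$.

**Definition 9 (the language $\mathfrak L_{f,k}$).** Let $k\ge m+s$, $B=k-s$ and $N=\lfloor B/m\rfloor$. The vectors of the ARTA $\mathcal M_{f,k}$ are pairs of *data* $x\in\{0,1\}^B$ and a *counter* $t\in\{0,1\}^s$. The first $Nm$ data bits form $N$ *blocks* $x^1,\dots,x^N$ of $m$ bits each. No location is accepting, and the initial formula is $x_1$. The commands are as follows.

- *Data commands* swap two data bits, copy one to another, or set one to a constant. Each also resets $t$ to $\mathbf 0$.
- $\mathsf{tick}(p)$, for $0\le p<s$, maps $(x,t)$ to $\mathbf 0$ if $|t|<p$, to $(x,t+1)$ if $|t|=p$, and to $\mathbf 1$ if $|t|>p$.
- $\mathsf{read}(g)$ sets every coordinate to $g$, where $g$ is a coordinate or one of the functions $\hat f(x^j,t)$.

We let $\mathfrak L_{f,k}=\mathcal L(\mathcal M_{f,k})$.

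The map $\mathsf{tick}(p)$ is monotone because comparable counters of the same weight are equal.

**Proposition 10.** *$\mathcal M_{f,k}$ is full, so $\mathrm{loc}(\mathfrak L_{f,k})=k$. Moreover, $\mathfrak L_{f,k}$ has an ARTA with $k+N$ locations and size polynomial in $k$ and the size of $V$.*

**Theorem 11 (one location of an ARTA).** *For infinitely many $n$, there is an ARTA with $n$ locations and size $n^{O(1)}$ that has an equivalent ARTA with $n-1$ locations, while every such ARTA has size $2^{\Omega(n)}$.*

*Proof.* Take $f$ from Theorem 3(3) and $k=m+s$, so that $N=1$. Proposition 10 gives an ARTA with $n=k+1$ locations. Since $\hat f$ is readable in $\mathcal M_{f,k}$, Lemma 5 gives $|\mathcal A|^2\ge\mathrm{mon}(\hat f)\ge\mathrm{mon}(f)$ for every equivalent $\mathcal A$ with $k$ locations. ∎

The exponent has the right order, since every monotone function of $n$ variables has a positive formula of size at most $n2^n$.

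## 4 A threshold for spare locations

### 4.1 Below the threshold

The following theorem is our main technical result.

**Theorem 12 (lower bound with spare locations).** *Let $k$ exceed a suitable absolute constant, and let $D$ satisfy $\max(m,s,\log k)\le D\le k^{1/3}/\log^2k$. If an ARTA $\mathcal A$ recognizes $\mathfrak L_{f,k}$ with at most*
$$k+\tfrac12\log k-\log D-2\log\log k$$
*locations, then $\mathrm{mon}(f)\le D^{O(1)}|\mathcal A|^2$.*

*Proof (sketch).* By Sperner's theorem, the reachable vectors of $\mathcal A$ contain a moderately long chain along which the decoded data strictly increase. The data commands move this chain, so *every* data chain of that length is the image of a reachable chain. Counting these chains shows that the greatest such length is almost $B$.

An almost maximal chain leaves $\mathcal A$ little room: in nearly every step, one data bit and only one location change. A second count finds many subcubes in which most orders of these steps are possible. We move the subcubes into the blocks and run the counter to its end. On some block, $\mathcal A$ still uses exactly one location per bit, so its formulas compute $f$ on three quarters of the inputs of each weight. Random permutations and a majority vote remove the errors. Appendix A.4 gives the full proof. ∎

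**Corollary 13.** *Let $0<\varepsilon<\frac12$ and $0<\beta<\min(\varepsilon,\frac13)$. For infinitely many $k$, some language with $\mathrm{loc}=k$ has an ARTA of size $k^{O(1)}$, while all its ARTAs with at most $k+(\frac12-\varepsilon)\log k$ locations have size $2^{\Omega(k^\beta)}$.*

*Proof.* Take $f$ from Theorem 3(3), $D=\max(m,s)$ and $k=\lceil D^{1/\beta}\rceil$. For large $m$ we have $\log D+2\log\log k\le\varepsilon\log k$. Apply Proposition 10 and Theorem 12. ∎

### 4.2 At the threshold

An *ARTA with negations* may use $\neg$ in its formulas, with the same semantics. The usual way to remove negations doubles the locations. Encoding the vectors by an antichain needs only about $\frac12\log k$ extra locations, and we show that nearly this number suffices with formulas of polynomial size.

**Theorem 14 (removing negations).** *Every ARTA with negations that has $k\ge2$ locations and size $S$ is equivalent to an ARTA with $k+\frac12\log k+\log\log k+O(1)$ locations and size $S^{O(1)}$.*

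Applying Theorems 12 and 14 to perfect matching gives both sides of the threshold for one family.

**Theorem 15 (threshold).** *For every sufficiently large $k$, there is a language $\mathfrak L_k$ with $\mathrm{loc}(\mathfrak L_k)=k$ and the following properties.*

1. *Every ARTA for $\mathfrak L_k$ with at most $k+\frac12\log k-7\log\log k$ locations has size $k^{\Omega(\log k)}$.*
2. *Some ARTA for $\mathfrak L_k$ has $k+\frac12\log k+\log\log k+O(1)$ locations and size $k^{O(1)}$.*

### 4.3 Above the threshold

Other languages may need more spare locations. The next theorem shows that proving this unconditionally would settle an open problem in circuit complexity. It also shows that, under a standard hypothesis, even polynomially many spare locations do not suffice.

**Theorem 16 (conditional bounds).**

1. *If $\mathrm{PSPACE}\subseteq\mathrm{NC}^1/\mathrm{poly}$, then every ARTA $\mathcal A$ with $k=\mathrm{loc}(\mathcal L(\mathcal A))\ge2$ is equivalent to one with $k+\frac12\log k+\log\log k+O(1)$ locations and size $|\mathcal A|^{O(1)}$.*
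2. *If $\mathrm{PSPACE}\not\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, then for every $\varepsilon\in(0,1)$ there are polynomial-size ARTAs $\mathcal A_n$ with $O(n)$ locations and $\mathrm{loc}(\mathcal L(\mathcal A_n))=O(n^\varepsilon)$ such that no polynomial-size family of equivalent ARTAs has fewer than $n$ locations for all large $n$.*

## 5 Query complexity of $\mathrm{AL}^*_{\mathrm{RTA}}$

We use the following properties of $\mathrm{AL}^*_{\mathrm{RTA}}$ [14, Section 4]. As in the analysis there, we assume that its integer programs are solved exactly.

- It fills a table by membership queries. Rows are indexed by prefixes, including $\lambda$, and columns by a set $E$ of suffixes.
- Initially $E=\{\lambda\}$. The set $E$ grows only through counterexamples, and one of length $h$ adds at most $h$ columns.
- The locations of each hypothesis form a minimal *monotone basis*: a minimal set of rows from which every row is obtained by a positive formula.
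- The initial formula of each hypothesis is a disjunction of at most $|E|$ conjunctions.

Let the target $\mathfrak L$ have $n$ distinct residuals $\{w\mid uw\in\mathfrak L\}$ and largest time constant $K$. It is shown in [14] that the algorithm terminates after at most $2^n+|\Sigma|(2K+2)+1$ equivalence queries. This bound is almost attained.

**Theorem 17 (query lower bound).** *For every odd $n\ge5$, there is a target with $n$ residuals, $|\Sigma|=1$ and $K=O(n^2)$ on which $\mathrm{AL}^*_{\mathrm{RTA}}$ asks $\Omega(2^n/\sqrt n)$ membership queries against every teacher. If the teacher returns shortest counterexamples, it asks $\Omega(2^n/n^{3/2})$ equivalence queries.*

Choosing better formulas cannot make the running time polynomial. The proof shows that, on the targets of Theorem 8, every minimal monotone basis has at most $v^2$ elements. Any learner that returns an ARTA on such a basis must therefore write $2^{\Omega(v)}$ symbols. In contrast, DRTAs are learnable in polynomial time [2].

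## 6 Related work

**Succinctness of alternating automata.** If arbitrary Boolean functions are allowed, a language has an automaton with $k$ states exactly when its reversal has a deterministic automaton with $2^k$ states [11,17]. This correspondence underlies the state-complexity results surveyed in [13], as well as our vector semantics. These results, like the succinctness theorem of [14], count only states. The closest earlier work that we know is by Domaratzki and Salomaa [12], who study trade-offs between states and transitions of nondeterministic automata, including the effect of one additional state.

**Learning alternating automata.** Monotone bases come from $\mathrm{AL}^*$ [4] and are also used by $\mathrm{AL}^{**}$ [8]. Both papers study the succinctness of residual alternating automata. Our size bounds do not assume residuality.

**Monotone complexity and unordered codes.** The hardness of the Boolean functions is taken from [20,21]. Our contribution is to transfer it to automata that choose their own encoding. Our chain count adapts the arguments of Lubell [18] and Meshalkin [19], and the padding in Theorem 15 is in the spirit of [10]. Theorem 14 combines identity (1), Berger's idea of appending the weight [6], and Knuth's idea of balancing a word by a mask [16]. A bound of the same form, $(\frac12-o(1))\log n$, occurs in Rossman's work [22] for a different resource, the number of negation gates.

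## 7 Conclusions and future directions

We showed that an ARTA with fewer locations can be exponentially larger, even when only one location is saved. A superpolynomial cost persists up to about $\frac12\log k$ spare locations, and this is the limit for one family of languages. These are worst-case results and do not contradict the experiments in [14]. They do suggest reporting formula sizes together with location counts.

We leave open whether $2^{\Omega(\sqrt n)}$ in Theorem 8 can be improved to $2^{\Omega(n)}$. Narrowing the $O(\log\log k)$ window in Theorem 15 and closing the gap between the two hypotheses of Theorem 16 are further directions.

## A Omitted proofs

### A.1 Proof of Lemma 5

Suppose the letter $\sigma$ reads $g$ in $\mathcal M$. Let $\varphi_g$ be the initial formula of $\mathcal A$ with each location replaced by its target under $\sigma$. This formula is positive and has size at most $|\mathcal A|^2$. Both $\varphi_g(\mathrm{vec}_{\mathcal A}(w))$ and $g(\mathrm{vec}_{\mathcal M}(w))$ say whether $\sigma w$ is accepted, so they are equal. Taking $\pi=(\varphi_{x_1},\dots,\varphi_{x_k})$ proves items 1 and 2, where $n\ge k$ holds because $\pi$ is onto.

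If $n=k$, then $\pi$ maps the reachable vectors onto $\{0,1\}^k$. So all vectors are reachable and $\pi$ is a monotone bijection. It sends maximal chains to maximal chains and thus preserves weights. In particular, it permutes the singletons by some $\theta$. Monotonicity gives $\pi(u)\supseteq\theta(u)$, and equality follows from the weights. The remaining claims follow from item 1, since every vector is reachable. ∎

### A.2 Proof of Theorem 8

Consider any $\mathcal D_f$. The equation $y=f(x)$ holds at the start vector $\mathbf 1$. The commands $\mathsf{load}$ and $\mathsf{read}$ preserve it because $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. The commands $\mathsf{perm}$ preserve it by the choice of $\Gamma$, and the commands $\mathsf{fill}$ by monotonicity.

Every pair $(x,f(x))$ is reachable. If $f(x)=1$, choose a minimal 1-input below $x$, and otherwise a maximal 0-input above $x$. Reach this input by $\mathsf{load}$ and $\mathsf{perm}$, and apply $\mathsf{fill}$ wherever it differs from $x$.

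Replacing $y$ everywhere by a positive formula for $f$ thus gives an equivalent full ARTA $\mathcal M_f$ with $k$ locations and initial function $f$. By Lemma 5, every equivalent ARTA with at most $k$ locations has exactly $k$, and its initial formula computes $f$ up to renaming.

Now let $f=\mathrm{PM}_v$, and let $\Gamma$ consist of the transpositions of two rows or two columns. The minimal 1-inputs are the permutation matrices. By Hall's theorem, every maximal 0-input is the complement of an $i\times(v+1-i)$ rectangle for some $i\in[v]$. Hence $v+1$ inputs suffice for $Z$, and $\mathcal D_f$ has polynomial size. Since $\mathrm{PM}_v$ is not a disjunction, no NRTA has $k$ locations. The size bound follows from Theorem 3(2). ∎

### A.3 Proof of Proposition 10

To reach $(x,t)$, first set the data to $x$. Then increment the counter repeatedly, each time using $\mathsf{tick}(p)$ for its current weight $p$. The command $\mathsf{read}(g)$ makes $g$ readable. Hence $\mathcal M_{f,k}$ is full.

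For the second claim, add nonaccepting locations $y_1,\dots,y_N$ that maintain $y_j=\hat f(x^j,t)$. These equations hold at the vectors $\mathbf 0$ and $\mathbf 1$.

- A data command sets $y_j$ to $V(\mathbf 0,z)$, where $z$ is the new content of block $j$. This is a positive formula.
- A read command sets all $k+N$ coordinates to the selected value, using $y_j$ in place of $\hat f(x^j,t)$.
- For $\mathsf{tick}(p)$, first assume $|t|=p$. The new values are $x$, $t+1$ and $y_j\lor V(t+1,x^j)$. Each has a polynomial-size formula in which only counter bits are negated. Identity (1) turns it into a positive formula $\varphi$. The formula $\mathrm{Th}_{p+1}(t)\lor(\mathrm{Th}_p(t)\land\varphi)$ is then correct for every $t$.

There are $O(k^2)$ commands, and all formulas have polynomial size by Theorem 3(1). ∎

### A.4 Proof of Theorem 12

We fix notation and prove four lemmas. Let $\mathcal A$ have $n=k+c$ locations, and put $r=n-B=s+c\le2D$. Let $U\subseteq\{0,1\}^n$ be its set of reachable vectors. Let $\pi$ be as in Lemma 5, and let $\psi(u)\subseteq[B]$ be the data part of $\pi(u)$. A word acts on $U$ by a monotone map, and $\pi$ carries this map to the action of the same word in $\mathcal M_{f,k}$.

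A *substitution* simultaneously replaces each data bit by some data bit or a constant. Every substitution is executed by a nonempty word of data commands, since swaps and copies generate all maps $[B]\to[B]$ and constants can be written last.

A *chain of length $h$* is a sequence $z_0\subsetneq\dots\subsetneq z_h$. A chain of subsets of $[B]$ *lifts* if there is a chain $u_0\subsetneq\dots\subsetneq u_h$ in $U$ with $\psi(u_i)=z_i$ for all $i$.

**Lemma 18.** *If one chain of length $h$ lifts, then every chain of length at most $h$ lifts.*

*Proof.* Subchains of a chain that lifts also lift, so it suffices to treat length $h$. Let $(u_i)$ lift $(z_i)$, and let $(z'_i)$ be another chain. Choose $a_i\in z_i\setminus z_{i-1}$ for $i\in[h]$. Consider the substitution that writes 1 on $z'_0$, writes 0 outside $z'_h$, and copies bit $a_i$ to all of $z'_i\setminus z'_{i-1}$. It maps each $z_i$ to $z'_i$. A word executing it therefore maps $(u_i)$ to a lift of $(z'_i)$. ∎

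From now on, $h$ is the greatest length of a chain that lifts.

**Lemma 19.** *We have $h\ge B-r\log k-2$.*

*Proof.* We begin with a weak bound. Choose $U_0\subseteq U$ that $\pi$ maps bijectively onto $\{0,1\}^k$. Along a chain in $U_0$, the decoded data change at most $h$ times and the decoded counter at most $s$ times. So $U_0$ is a union of $h+s+1$ antichains. By Sperner's theorem, each has at most $2^n/\sqrt n$ elements, and therefore
$$h+s+1\ge\sqrt n\,2^{-c}\ge D\log^2k.$$
Put $q=h+2$. For large $k$, we obtain
$$\lfloor q/2\rfloor>r\log k. \tag{2}$$

If $q\ge B$, we are done. Otherwise, let $P$ be the number of ordered partitions of $[B]$ into $q$ nonempty parts. Let $\mu(j)$ be the largest multinomial coefficient $\binom{j}{j_1,\dots,j_q}$. We bound $P$ from both sides.

*Upper bound.* The unions of the first $1,\dots,q-1$ parts of a partition form a chain of length $h$. By Lemma 18, we can fix a lift of each of these $P$ chains. A maximal chain of $\{0,1\}^n$ contains at most one of the lifts. Indeed, two of them would form a chain in $U$ on which $\psi$ takes at least $h+2$ values, contradicting the choice of $h$.

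A uniformly random maximal chain contains a given lift with probability at least $1/\mu(n)$. Hence $P\le\mu(n)$. Pascal's rule gives $\mu(j+1)\le q\mu(j)$, so
$$P\le q^r\mu(B).$$

*Lower bound.* The value $\mu(B)$ is attained by positive part sizes that differ by at most one. At least $\min(q,B-q)$ of these sizes are at least 2. So we can select $g=\min(\lfloor q/2\rfloor,B-q)$ disjoint pairs of parts, each pair having total size at least 3.

Keep the total size $p$ of a pair fixed, but allow every split into two nonempty parts. This multiplies the number of partitions by
$$\frac{2^p-2}{\binom p{\lfloor p/2\rfloor}}\ge2,$$
since $\binom p{\lfloor p/2\rfloor}\le\frac38 2^p$ for $p\ge3$. Doing so for all selected pairs gives $P\ge2^g\mu(B)$.

The two bounds give $g\le r\log q\le r\log k$. By (2), we must have $g=B-q$, which proves the claim. ∎

Put
$$N'=\lfloor h/m\rfloor\le N,\qquad e=n-N'm,\qquad\eta=\frac1{4(e+m)}.$$
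Lemma 19 and the bounds on $D$ give, for large $k$,
$$e=O(D\log k),\qquad N'\ge\frac k{2D}\ge\tfrac12D^2\log^6k. \tag{3}$$

A *skeleton* is a chain $b_0\subsetneq\dots\subsetneq b_{N'}$ in $U$ such that each $X_j=\psi(b_j)\setminus\psi(b_{j-1})$ has exactly $m$ elements and each $b_j\setminus b_{j-1}$ has at least $m$. An ordering of $X_j$ is *realized* if there is a chain in $U$ from $b_{j-1}$ to $b_j$ along which $\psi$ acquires the elements of $X_j$ one at a time in that order. Let $S_j$ be the set of realized orderings. We call $j$ *dense* if $|S_j|>(1-\eta)\,m!$.

**Lemma 20.** *Some skeleton has all $S_j$ nonempty and at least $e+1$ dense indices.*

*Proof.* The prefixes of an ordering of $[N'm]$ form a chain of length at most $h$. Fix a lift of this chain and keep every $m$-th member. This assigns a skeleton to each of the $(N'm)!$ orderings.

A skeleton is specified by choosing $m$ elements of each $b_j\setminus b_{j-1}$ and then placing each of the other $e$ locations in one of $N'+2\le n$ parts. So there are at most $n!\,n^e/(m!)^{N'}$ skeletons. Since $n!\le(N'm)!\,n^e$, some skeleton is assigned to at least $(m!)^{N'}n^{-2e}$ orderings.

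Each of these orderings is a concatenation of members of $S_1,\dots,S_{N'}$. Hence
$$\prod_{j}\frac{|S_j|}{m!}\ge n^{-2e}.$$
Thus no $S_j$ is empty, and at most $2e\ln n/\eta=O(D^2\log^3k)$ indices are not dense. By (3), at least $e+1$ indices are dense. ∎

Fix this skeleton and a set $J$ of $e+1$ dense indices. Identify each $X_j$ with $[m]$. Let $G$ be the family of sets $z\subseteq[m]$ that, for every $j\in J$, occur as a prefix of an ordering in $S_j$.

A prefix of fixed length of a uniformly random ordering is a uniformly random set of that size. So, for every size, $G$ contains at least a fraction $1-(e+1)\eta\ge\frac34$ of the subsets of $[m]$ of that size.

**Lemma 21.** *For every permutation $\tau$ of $[m]$, some positive formula $\varphi_\tau$ of size at most $|\mathcal A|^2$ agrees with $f$ on $\tau(G)$.*

*Proof.* Take a word that first executes a substitution copying element $i$ of $X_j$ to position $\tau(i)$ of block $j$, for all $i\in[m]$ and $j\in[N']$. This resets the counter. The word then ticks the counter up to $\mathbf 1$. Let $b'_j$ be the image of $b_j$ under this word. By monotonicity, $b'_0\subseteq\dots\subseteq b'_{N'}$.

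Consider a chain realizing $\alpha\in S_j$. Its image is a chain in $U$ from $b'_{j-1}$ to $b'_j$. Along the image, the decoded counter is $\mathbf 1$ and the decoded block $j$ runs through the prefixes of $\tau(\alpha)$. Hence $|b'_j\setminus b'_{j-1}|\ge m$ for every $j$. Since $n=N'm+e$, this inequality is strict for at most $e$ indices. Fix $j\in J$ for which equality holds. Then each step of each image chain for $j$ adds exactly one location.

Because $\eta<1/m$, every $i\in[m]$ is the first element of $\tau(\alpha)$ for some $\alpha\in S_j$. So there is a location $\theta(i)\in b'_j\setminus b'_{j-1}$ such that $b'_{j-1}\cup\{\theta(i)\}$ decodes to $\{i\}$ on block $j$. The map $\theta$ is injective, and hence a bijection onto $b'_j\setminus b'_{j-1}$.

Now let $z\in\tau(G)$. Some member $u$ of an image chain decodes to $z$ on block $j$. Write $u=b'_{j-1}\cup\theta(z')$. We have $|z'|=|z|$ because every step adds one location, and $z'\subseteq z$ because $\pi$ is monotone. Thus $z'=z$. In other words, $b'_{j-1}\cup\theta(z)$ is reachable and decodes to block content $z$ and counter $\mathbf 1$.

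Take the formula of Lemma 5(2) for the readable function $\hat f(x^j,t)$. Substitute 1 for the locations in $b'_{j-1}$, substitute 0 for those outside $b'_j$, and substitute $z_i$ for $\theta(i)$. On $\tau(G)$, the result computes $\hat f(z,\mathbf 1)=f(z)$. ∎

*Proof (Theorem 12).* For a fixed $z$ and a uniformly random $\tau$, the set $\tau^{-1}(z)$ is uniform among the sets of its size. So $\varphi_\tau(z)=f(z)$ with probability at least $\frac34$.

Draw $8m+1$ permutations independently. By Hoeffding's inequality, the majority of their formulas is wrong at $z$ with probability at most $\exp(-(8m+1)/8)<2^{-m}$. Hence some choice is correct at every $z$. Theorem 3(1) turns this majority into a positive formula of size $D^{O(1)}|\mathcal A|^2$. ∎

### A.5 Proof of Theorem 14

For bounded $k$, store each coordinate together with its complement. For large $k$, we construct an encoding on whose image negation is cheap.

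*Masks.* Let $I$ be the set of $x\in\{0,1\}^k$ whose weight differs from $k/2$ by more than $2\sqrt{k\ln k}$. By Hoeffding's inequality, $I$ has density at most $2k^{-8}$. We claim that there are masks $\rho_1,\dots,\rho_{k^2}\in\{0,1\}^k$ such that every $x$ has an index $i$ with
$$|x\oplus\rho_i|=\lfloor k/2\rfloor\qquad\text{and}\qquad x\oplus\rho_i\oplus\rho_j\notin I\ \text{ for all }j\ne i. \tag{4}$$

Choose the masks independently and uniformly, and fix $x$. Each index satisfies the first condition with probability at least $1/(2\sqrt k)$. By Chernoff's bound, fewer than $2k$ indices do so with probability $\exp(-\Omega(k^{3/2}))$.

Join distinct indices $i,j$ by an edge if $x\oplus\rho_i\oplus\rho_j\in I$. If at least $2k$ indices are not isolated, this graph contains a forest with $k$ edges. For a fixed forest, the vectors $\rho_i\oplus\rho_j$ on its edges are independent and uniform. So this event has probability at most $k^{4k}(2k^{-8})^k$.

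Both probabilities are $o(2^{-k})$, and outside these two events some index satisfies (4). A union bound over $x$ proves the claim.

*The encoding.* The word $\mathrm{enc}(x)$ consists of a body of $k$ bits and a tag.

- If $x\notin I$, the body is $x$ and the tag records $|x|$.
- If $x\in I$, the body is $x\oplus\rho_i$ for the least $i$ satisfying (4), and the tag is a special symbol.

There are $O(\sqrt{k\log k})$ tags. We write them as distinct words of equal weight, for which $\frac12\log k+\log\log k+O(1)$ bits suffice.

Under the special tag, the decoder $\mathrm{dec}$ applies the only mask that takes the body into $I$. Otherwise it returns the body. Both $\mathrm{enc}$ and $\mathrm{dec}$ consist of a constant number of layers of polynomially many threshold tests and Boolean connectives. Their coordinates therefore have formulas with negations of size $k^{O(1)}$.

*Negation.* On the image of $\mathrm{enc}$, the tag equals a given word exactly when all 1-bits of that word are set. This is a positive test. A negated tag bit is a disjunction of such tests. The tag also determines the weight of the body. So, by (1), a negated body bit is a disjunction, over all tags, of the tag test conjoined with a threshold function.

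*The automaton.* For each action, cut the time axis at all guard endpoints. This gives $O(S)$ intervals in total, on each of which $\delta_\sigma$ is constant. Use the accepting set $\mathrm{enc}(F)$, the maps $\mathrm{enc}\circ\delta_\sigma\circ\mathrm{dec}$ and the initial formula $L_0\circ\mathrm{dec}$. Push all negations to the leaves and replace them as above. By induction on $w$, the new vector of $w$ is the encoding of the old one. Thus the language is unchanged, and the size is $S^{O(1)}$. ∎

### A.6 Proof of Theorem 15

Let $v=\lceil\log^2k\rceil$ and $f=\mathrm{PM}_v$. A certificate has $v$ fields of $\lceil\log v\rceil$ bits, and field $i$ names a column for row $i$. The formula $V$ checks that the fields name distinct valid columns and that the selected entries of $z$ are 1. Put $\mathfrak L_k=\mathfrak L_{f,k}$ and $D=v^2$. For large $k$ we have $\log D\le5\log\log k$, so item 1 follows from Theorems 12 and 3(2).

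For item 2, note that the numbers $t'\le t$ fall into at most $s+1$ classes. One class is $\{t\}$. For each 1-bit of $t$, another class consists of the numbers that agree with $t$ on the more significant bits and have 0 at that bit.

Each class fixes some bits of $t'$ and so restricts the columns of each row separately. Hence $\hat f(z,t)$ is a disjunction of $s+1$ matching tests on subgraphs of $z$, whose edges are selected by formulas in $t$ of size $v^{O(1)}$. For a 0-bit of $t$, we select the empty subgraph.

By Theorem 3(2), $\hat f$ has a formula with negations of size $v^{O(\log v)}=k^{o(1)}$. So $\mathcal M_{f,k}$ can be written as an ARTA with negations of size $k^{O(1)}$, and Theorem 14 applies. ∎

### A.7 Proof of Theorem 16

*Item 1.* Write $w\approx w'$ if, for every $u$, the words $uw$ and $uw'$ are both accepted or both rejected. In any ARTA for the language, words with the same vector are equivalent. Hence $\approx$ has at most $2^k$ classes.

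The ARTA $\mathcal A$ has $O(|\mathcal A|)$ distinct maps $\delta_\sigma$. Given $F$, $L_0$ and the formulas of these maps, polynomial space suffices to decide whether a vector is reachable. It also suffices to decide whether two reachable vectors represent the same class. Both facts follow from Savitch's theorem. In polynomial space we can therefore number the classes in the order of their least vectors, and convert between numbers and vectors.

It follows that acceptance, and each bit of the action of a letter on these $k$-bit numbers, are computable in polynomial space. By hypothesis, they have formulas of size $|\mathcal A|^{O(1)}$. This gives an equivalent ARTA with negations on $k$ locations, and Theorem 14 applies.

*Item 2.* We use the generator of [5] in its relativized form [15], as stated in [1], applied to a PSPACE-complete language in linear space:

> For every $\varepsilon>0$, there are maps $G_n\colon\{0,1\}^{\lceil n^\varepsilon\rceil}\to\{0,1\}^n$, computable in space $O(n^\varepsilon)$, with the following property. If, for all large $n$, a set $T$ contains the range of $G_n$ and at most half of $\{0,1\}^n$, then $\mathrm{PSPACE}\subseteq\mathrm P^T/\mathrm{poly}$.

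Consider an ARTA with negations whose vector stores a seed, a configuration of the machine for $G_n$ including its output tape, and a result bit. The result bit is the initial formula, and the start vector holds an initial configuration. One kind of command sets a seed bit and restarts the machine. Another executes one step, unless the machine has halted. Finally, $\mathsf{read}(i)$ copies output bit $i$ to the result bit.

This automaton has $O(n)$ locations and polynomial size. Theorem 14 turns it into the ARTA $\mathcal A_n$. Each of its reachable vectors is determined by the seed, the number of steps taken and the result bit, so there are $2^{O(n^\varepsilon)}$ of them. Numbering them in binary and applying Theorem 14 again gives $\mathrm{loc}(\mathcal L(\mathcal A_n))=O(n^\varepsilon)$.

Suppose that equivalent ARTAs of polynomial size with fewer than $n$ locations exist for all large $n$. Using their formulas, let $T\cap\{0,1\}^n$ be the range of
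$$u\mapsto\bigl(L_0(\delta_{\mathsf{read}(i)}(u))\bigr)_{i\in[n]}.$$
This range has at most $2^{n-1}$ elements and contains the range of $G_n$. Moreover, $T\in\mathrm{NP}/\mathrm{poly}$. Hence $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, contrary to the hypothesis. ∎

### A.8 Proof of Theorem 17

Let $k=n-2$, and let $f$ be the majority of $k$ bits. Take $\mathcal D_f$ with all transpositions in $\Gamma$ and with one input of each weight $(k\pm1)/2$ in $Z$. It has $O(k^2)$ commands. Its residuals are the languages of $x_1,\dots,x_k,y$ and the empty language. They are distinct because every pair $(x,f(x))$ is reachable.

**Number of locations.** For any target $\mathcal L(\mathcal D_f)$, every row of the table is the zero row or the restriction to $E$ of the language of a location. A minimal basis omits the zero row. It cannot contain $k+1$ other rows, because the row of $y$ is a positive combination of the rows of $x_1,\dots,x_k$. Hence every hypothesis has at most $k$ locations.

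**Number of membership queries.** By Appendix A.2, the initial formula of the final hypothesis computes majority. A positive disjunction of conjunctions needs a separate conjunction for each minimal 1-input. Thus
$$|E|\ge\binom{k}{(k+1)/2}=\Omega(2^n/\sqrt n).$$
The row of $\lambda$ alone requires $|E|$ distinct queries.

**Number of equivalence queries.** We claim that every incorrect hypothesis $\mathcal H$ has a counterexample of length at most $2k+3$. Suppose that $\mathcal H$ is correct on all words up to this length. Define $\pi$ from the read commands as in Appendix A.1. Then $\pi(\mathrm{vec}_{\mathcal H}(w))=\mathrm{vec}_{\mathcal M_f}(w)$ for all $w$ of length at most $2k+2$.

Every $x$ is reached in $\mathcal M_f$ by a word $w_x$ of length at most $2k+1$: one load, at most $k$ transpositions and at most $k$ fills. Since $\mathcal H$ has at most $k$ locations, the vectors $\mathrm{vec}_{\mathcal H}(w_x)$ exhaust its vectors and $\pi$ is a bijection.

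The words $\sigma w_x$ show that $\pi$ carries each transition map of $\mathcal H$ to that of $\mathcal M_f$. The words $w_x$ and $\lambda$ show the same for the initial function and the start vector. So $\mathcal H$ is correct, which proves the claim.

A shortest counterexample therefore adds at most $2k+3$ columns. The number of equivalence queries is at least $(|E|-1)/(2k+3)=\Omega(2^n/n^{3/2})$. ∎
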